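# Coverage of Dependent Sources is #P-Complete: A One-Step Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When data sources copy from one another, a data integration system needs to know what fraction of all tuples a given set of sources covers. Das Sarma, Dong and Halevy showed that, under random copying, computing the expected coverage is #P-complete. Their proof relies on a theorem of Provan and Ball, which holds most of the difficulty.

This paper gives a short proof that starts from #SAT and uses no intermediate problem. We turn a CNF formula into one dependency graph, and its number of satisfying assignments is one digit of the scaled probability that a tuple is missed. The graph has four layers and uses only the copying fractions 1/2 and 1, as in the original proof.

## 1. INTRODUCTION

Sources on the Web often take part of their data from other sources, so querying one more source may yield few new answers. Das Sarma, Dong and Halevy [3] studied how to select and order such sources. The basic quantity in their work is the *coverage* of a set of sources: the expected share of all tuples that the set holds.

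We take the #P-completeness of coverage [3, Theorem 3.4] as their main theorem. It is the first result they announce, and their PP-hardness results for maximum coverage and source ordering rest on it. They prove it by a reduction from counting the models of a bipartite monotone 2-DNF formula. That reduction is short because its starting point, due to Provan and Ball [9], is already a coverage problem in different notation. This paper proves the whole statement from #SAT. The following example shows the mechanism.

EXAMPLE 1.1. *Two stores each copy half of a catalog at random. Each store has three complete mirrors, and an aggregator copies half of each mirror. Fix a tuple of the catalog. Among the four equally likely outcomes at the stores, there are 1, 2 and 1 in which zero, one and two stores lack the tuple. The aggregator therefore misses it with probability*

$$\tfrac14\,(2^{-6}+2\cdot 2^{-3}+1)=\tfrac{81}{256}.$$

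*In base 8 the numerator is written 121. The mirrors have placed the three counts in separate digits.* □

### 1.1 Summary of Contributions

Our contribution is a proof of #P-completeness at full strength. We replace the stores of Example 1.1 by literals, and add sources for clauses so that one digit counts the satisfying assignments. The reduction makes one oracle call. It uses no interpolation or inclusion–exclusion, and its only gadget is the repetition of a source. The only result we import for it is the #P-completeness of #SAT.

For completeness, we also prove the other results that [3] calls "main": estimation by sampling, the full-copying case, and the factor-2 bound for source ordering. These are short, standard arguments, and we claim no new idea for them.

Section 2 gives the definitions. Section 3 treats coverage, and Section 4 treats source ordering. Section 5 compares the proof with earlier ones. All proofs appear in Appendix A.

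## 2. PROBLEM DEFINITION

We use the random-copying model of [3].

DEFINITION 2.1 (DEPENDENCY DAG). *A dependency DAG has a node for each source in $\mathcal S=\{S_1,\dots,S_N\}$ and has $E$ edges.*

- *Source $S_i$ is the* origin *of $n(S_i)\ge 0$ tuples. Tuples with different origins are distinct, and $D=\sum_i n(S_i)$ is positive.*
- *An edge $e=(S_i\to S_j)$ has a rational fraction $f_e\in[0,1]$, and means that $S_i$ copies from $S_j$.* □

**Random copying:** The sources are filled one at a time, each after those it copies from. Given the contents of the earlier sources, a tuple held by $S_j$ is copied into $S_i$ along $e=(S_i\to S_j)$ with probability $f_e$, independently for the different edges leaving $S_i$. We need no assumption about correlations between different tuples.

DEFINITION 2.2 (COVERAGE PROBLEM). *Given a dependency DAG and $\mathcal T\subseteq\mathcal S$, compute $\mathrm{cov}(\mathcal T)=\langle\mathcal T\rangle/D$, where $\langle\mathcal T\rangle$ is the expected number of distinct tuples held by $\mathcal T$.* □

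An instance is *limited* if exactly one source $R$ copies from no source, exactly one source $Z$ is copied by no source, only $R$ originates tuples, and $\mathcal T=\{Z\}$.

**Complexity:** Hardness refers to polynomial-time oracle reductions. Coverage is rational, so membership in #P has its usual meaning: $K\cdot\mathrm{cov}(\mathcal T)$ is a #P function for a positive integer $K$ computable in polynomial time. We use the counting form of the Cook–Levin theorem: computing the number $\#\varphi$ of satisfying assignments of a CNF formula $\varphi$ is #P-complete (see [11]).

## 3. THE COVERAGE PROBLEM

We first give the reduction (Section 3.1), and then turn to membership in #P (Section 3.2).

### 3.1 Hardness

Let $\varphi$ be a CNF formula with variables $x_1,\dots,x_k$, where $k\ge1$. We regard clauses as sets of literals and may assume that none is empty. Add the clause $\{x_i,\neg x_i\}$ for every $i$, which leaves $\#\varphi$ unchanged. Put $b=2k+1$ and $B=2^b$.

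The dependency DAG has four layers.

1. A root $R$ originates one tuple. (Any positive number would do.) No other source originates tuples.
2. Each of the $2k$ literals has a source that copies from $R$ with fraction $1/2$.
3. Each literal has $b$ *collectors*, each copying everything from that literal's source. Each clause has $b(k+1)$ *collectors*, each copying everything from the sources of all its literals.
4. A source $Z$ copies from every collector with fraction $1/2$.

Let $M$ be the total number of collectors.

LEMMA 3.1. *The number $Y=2^{2k+M}\,(1-\mathrm{cov}(\{Z\}))$ is an integer, and*

$$\#\varphi=\lfloor Y/B^k\rfloor \bmod B. \qquad \square$$

Intuitively, each literal that lacks the tuple moves an outcome up by one digit, and each clause that lacks it moves the outcome up by $k+1$ digits. Only satisfying assignments land on digit $k$.

EXAMPLE 3.2. *For $\varphi=x_1\vee x_2$ we have $k=2$, $B=32$ and $M=65$. The 16 outcomes at the literal sources give*

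$$Y=1+4B+3B^2+3B^5+2B^6+2B^9+B^{13}.$$

*The coefficient of $B^2$ is $3=\#\varphi$.* □

### 3.2 Membership

Write $f_e=p_e/q_e$, and number the tuples $1,\dots,D$, source by source. A *ticket* consists of a tuple $t$ and an integer $r_e\in\{1,\dots,q_e\}$ for every edge $e$. There are $K=D\prod_e q_e$ tickets. A ticket *keeps* the edges with $r_e\le p_e$. It is *good* if the origin of $t$ can be reached from $\mathcal T$ by a path of kept edges, possibly of length zero.

LEMMA 3.3. *The number of good tickets is $K\cdot\mathrm{cov}(\mathcal T)$.* □

The two lemmas give the main theorem.

THEOREM 3.4. *Under random copying, the coverage problem is #P-complete. It is #P-hard, with one oracle call, even on limited instances that have four layers and all fractions in $\{1/2,1\}$.* □

Lemma 3.3 also yields Theorems 3.6 and 3.7 of [3].

COROLLARY 3.5. *Count arithmetic operations and random draws at unit cost.*

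- *For $0<\epsilon,\delta<1$ and $L=\lceil\ln(2/\delta)/(2\epsilon^2)\rceil$, coverage can be estimated within additive error $\epsilon$, with probability at least $1-\delta$, in time $O(L(N+E))$.*
- *If all fractions are 1, coverage can be computed exactly in time $O(N+E)$.* □

## 4. THE SOURCE ORDERING PROBLEM

Suppose that each source has a positive cost that does not depend on the order of querying. For a permutation $\Pi$ of the sources, let $c_i$ be the cost of the $i$th source, and let $d_i\ge0$ be the expected number of new tuples it supplies. The area under the answer curve is

$$A(\Pi)=\sum_{j\le i}c_i\,d_j .$$

The permutation is *monotonic* if $d_1/c_1\ge\dots\ge d_N/c_N$. The following is Theorem 5.5 of [3].

THEOREM 4.1. *If $\Pi$ is monotonic, then $A(\Pi)\ge A(\Pi')/2$ for every permutation $\Pi'$.* □

The proof in [3] sums over units of cost. Comparing sources in pairs avoids this and applies directly to real costs.

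## 5. CONCLUSIONS AND RELATED WORK

We proved the hardness of coverage by one construction and one conditional probability. Literals and clauses are handled by the same kind of source, and differ only in how often that source is repeated.

The theorem cited in [3] follows from the same calculation. Consider the bipartite graph between literal sources and collectors. If an independent set omits exactly the literal sources in a set $F$, it may contain any subset of the collectors whose neighbors all lie in $F$. By equation (1) in the appendix, this graph has exactly $Y$ independent sets. They are the falsifying assignments of the bipartite monotone 2-DNF formula with one term per edge. So the difficulty in the Provan–Ball theorem is proved here.

Coverage is a form of two-terminal network reliability, which Valiant [11] proved #P-complete. Provan and Ball [9] treated acyclic networks. They obtained bipartite hardness by interpolation from vertex-cover counting in general graphs, whose hardness needs a proof of its own.

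Several authors have shortened the route from #SAT to two-literal formulas.

- Laakkonen, Meichanetzidis and van de Wetering [7] remove long clauses modulo $2^r+1$ and negations modulo $2^r$, using two families of gadgets. They compose reductions to reach the monotone bipartite case.
- Bannach, Demaine, Gomez and Hecher [2] use inclusion–exclusion, encode parity constraints, and subtract two #2SAT counts. In [1] they show that one call followed by arithmetic suffices, even for monotone formulas.
- A recent machine-checked catalog [8] includes bipartite independent sets and uses one-call reductions with quotients and remainders.

We know [1, 2, 8] only from abstracts, excerpts and descriptions by others. One-call hardness is thus not new. The simplification we offer is that a single unsigned sum handles clauses, negations and bipartiteness together, and that this sum is already the required coverage.

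The ingredients have precedents. Faben [4] uses a graph of similar shape, with gadgets attached to literal and clause vertices, to count bipartite independent sets modulo a prime. Forcing one literal per variable by a pair constraint and a size bound is standard in reductions to vertex cover [5]. Reading coefficients from one value of a polynomial goes back at least to Valiant [11], and repeating vertices to create weights is common in counting reductions. The four-layer shape and the reachability view of copying come from [3]. The pairwise comparison in Theorem 4.1 is the one behind Smith's scheduling rule [10] and Chebyshev's sum inequality.

## 6. REFERENCES

[1] M. Bannach, E. D. Demaine, T. Gomez, and M. Hecher. #P is sandwiched by one and two #2DNF calls: Is subtraction stronger than we thought? In *Proc. of LICS*, 2025.

[2] M. Bannach, E. D. Demaine, T. Gomez, and M. Hecher. A novel reduction from #SAT to #2SAT based on symmetry: Simply drop the large clauses. In *Proc. of SOSA*, pages 254–265, 2026.

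[3] A. Das Sarma, X. L. Dong, and A. Halevy. Data integration with dependent sources. In *Proc. of EDBT*, 2011.

[4] J. Faben. The complexity of counting solutions to generalised satisfiability problems modulo k. arXiv:0809.1836, 2008.

[5] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[6] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. of the American Statistical Association*, 58, 1963.

[7] T. Laakkonen, K. Meichanetzidis, and J. van de Wetering. Picturing counting reductions with the ZH-calculus. arXiv:2304.02524, 2023.

[8] Machine-checking two years of database theory complexity results, with logic and with machines. arXiv:2612.18682, 2026.

[9] J. S. Provan and M. O. Ball. The complexity of counting cuts and of computing the probability that a graph is connected. *SIAM J. on Computing*, 12, 1983.

[10] W. E. Smith. Various optimizers for single-stage production. *Naval Research Logistics Quarterly*, 3, 1956.

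[11] L. G. Valiant. The complexity of enumeration and reliability problems. *SIAM J. on Computing*, 8(3), 1979.

## APPENDIX

## A. PROOFS

**Proof of Lemma 3.1:** Let $F$ be the set of literals whose sources lack the tuple. It is uniformly distributed over the $2^{2k}$ sets of literals. Define

$$w(F)=|F|+(k+1)\cdot\#\{\text{clauses contained in }F\}.$$

A collector lacks the tuple exactly when all the literals it copies from lie in $F$. Hence $b\,w(F)$ collectors lack it, and the other $M-b\,w(F)$ hold it. Given $F$, the source $Z$ therefore misses the tuple with probability $2^{\,b\,w(F)-M}$. Averaging over $F$ gives

$$Y=\sum_F B^{\,w(F)}. \tag{1}$$

The sum has $2^{2k}<B$ terms, so no carries occur in base $B$. The digit $\lfloor Y/B^k\rfloor\bmod B$ is thus the number of sets $F$ with $w(F)=k$.

Now $w(F)=k$ holds exactly when $|F|=k$ and $F$ contains no clause. Such a set contains no pair $\{x_i,\neg x_i\}$, so it has exactly one literal of each variable. It is therefore the set of false literals of a unique assignment, and that assignment falsifies no clause. Conversely, the false literals of a satisfying assignment form a set of size $k$ that contains no clause. The digit equals $\#\varphi$. □

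**Proof of Lemma 3.3:** Fix a tuple $t$ with origin $O$. We compare two random sets of sources: those that hold $t$, and those that reach $O$ along kept edges when the $r_e$ are chosen uniformly and independently.

Reveal either set in the order in which the sources are filled. The origin $O$ belongs to both sets. Given the earlier outcomes, any other source $S_i$ stays out with probability $\prod_e(1-f_e)$, where $e$ ranges over the edges from $S_i$ to sources already in the set. For the first set, this is the copying rule. For the second, it holds because paths from earlier sources use no edge leaving $S_i$.

The two sets therefore have the same distribution. In particular, the probability that $\mathcal T$ holds $t$ is the fraction of tickets with tuple $t$ that are good. Averaging over the $D$ tuples proves the lemma. □

**Proof of Theorem 3.4:** Tickets have polynomial length, one graph search tests whether a ticket is good, and $K$ is computable in polynomial time. Lemma 3.3 thus gives membership in #P.

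The instance of Section 3.1 is limited, has four layers, and uses only the fractions $1/2$ and $1$. If there are $m$ clauses after the additions, then $M=(2k+1)(2k+(k+1)m)$, so the instance is built in polynomial time. The integer $Y$ has at most $2k+M+1$ bits. By Lemma 3.1, one coverage value yields $\#\varphi$ in polynomial time. □

**Proof of Corollary 3.5:** Draw $L$ independent uniform tickets, test each in time $O(N+E)$, and return the fraction that are good. Hoeffding's inequality [6] states that the average of $L$ independent $[0,1]$-valued variables differs from its expectation by at least $\epsilon$ with probability at most $2e^{-2L\epsilon^2}$. Here this is at most $\delta$, and the expectation is $\mathrm{cov}(\mathcal T)$ by Lemma 3.3.

If all fractions are 1, every edge is kept. One search from $\mathcal T$ finds the reachable sources, and the coverage is the sum of their values $n(S_i)$ divided by $D$. □

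**Proof of Theorem 4.1:** Let $C=\sum_i c_i$, and note that $\sum_j d_j=D$. No set of sources holds more than $D$ tuples, so $A(\Pi')\le CD$. Monotonicity gives $c_id_j\le c_jd_i$ for $i<j$. Hence

$$A(\Pi')\le CD=A(\Pi)+\sum_{i<j}c_id_j\le A(\Pi)+\sum_{i<j}c_jd_i\le 2A(\Pi). \qquad \square$$
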